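# A CUBE-ROOT LAW FOR DISTRIBUTION-SPECIFIC BOOSTING WITH STRONG RULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Boosting with strong rules aims to approach the Bayes risk by combining accurate but possibly overfitted predictors. This paper determines the worst-case rate at which this can be done in binary classification with log-loss. We consider a base learner with unrestricted outputs that, for a fixed distribution of instances and arbitrary labels, competes with a class of real-valued rules up to an excess risk of order $d/m$ from $m$ samples. Given $n\ge B^4d$ samples, a simple boosting method competes with all combinations of L1 norm at most $B\ge1$ up to order $(B^4d/n)^{1/3}$. We prove that this rate is optimal. If one-way functions exist and $n$ is polynomial in $d$, there are classes with an efficient, minimax-optimal base learner for which no polynomial-time algorithm does better. This holds even though the Bayes rule combines only two base rules and the rate $d/n$ is statistically attainable. For black-box methods, the lower bound is unconditional and tolerates a number of calls exponential in $d$.

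## 1 INTRODUCTION

Classical guarantees for boosting rely on base rules of limited capacity. If the rules come from a family with Rademacher complexity of order $\sqrt{d/n}$, combinations with L1 norm $B$ can be learned with excess risk of order $B\sqrt{d/n}$ (see e.g., Lugosi & Vayatis (2004)). Strong rules such as neural networks fall outside this analysis, since they can predict well while partly memorizing their training samples.

Anonymous (2027) proposed MBoost, a minimax method that combines strong rules by penalizing their estimated generalization gaps. One motivation is that a concise combination of strong rules can represent the Bayes rule. The guarantees for MBoost depend on the gaps, their estimates, and an optimization error. They do not give a rate in $n$ for the implemented algorithm, whose reuse of samples is hard to analyze. This leaves a basic question open: *if a base learner learns single rules at a fast rate, at what rate can combinations of those rules be learned?*

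This paper answers the question for base learners whose guarantee holds for a fixed distribution of instances and all distributions of labels. The main contributions are as follows.

- We show that a base learner with excess risk $O(d/m)$ can be boosted at rate $(B^4d/n)^{1/3}$, with no restriction on its outputs.
- Assuming one-way functions, we prove that no polynomial-time algorithm improves this rate in the worst case. The result holds for a known marginal, a minimax-optimal base learner, and a Bayes rule formed by two base rules.
- We prove unconditional matching bounds for black-box methods. When the comparison is with the best combination rather than the Bayes rule, these bounds cover all learning curves $(d/m)^\alpha$ with $0<\alpha\le1$.
- We show that unlabeled instances and exponentially many calls recover the rate $kd/n$ for combinations of $k$ rules, up to a logarithm.

**Notation:** $\sigma$ denotes the sigmoid function and $\mathbb I\{\cdot\}$ the indicator. For functions of the instance, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the $L^2$ inner product and norm under the distribution of instances. For vectors, $\|\cdot\|_1$ and $|\cdot|_2$ denote the L1 and Euclidean norms. Logarithms are natural and $\mathrm{sign}(0)=1$.

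## 2 PRELIMINARIES

### 2.1 RELATED WORK

Distribution-specific boosting relabels samples instead of reweighting them, so the base learner only has to work for one marginal (Kalai & Kanade, 2009; Feldman, 2010). Recent sample-efficient methods have guarantees in terms of the capacity of a family containing the learner's outputs (Ghai & Singh, 2025; da Cunha et al., 2026a;b), as do capacity-aware penalties (Cortes et al., 2014). Online boosting shares one stream of samples among all rounds, but requires regret guarantees for arbitrary sequences (Beygelzimer et al., 2015). Our upper bound is a direct combination of relabeling with greedy convex approximation (Frank & Wolfe, 1956; Zhang, 2003). The main novelty of the paper lies in the matching lower bounds.

Those bounds build on several earlier ideas. Goldman et al. (1995) studied weak learning by memorization. Blanc et al. (2024), the closest earlier work, proved that passing from weak learning on smooth distributions to strong learning can require more samples. Randomly hidden rules are standard in black-box lower bounds (Freund, 1995; Karbasi & Larsen, 2024). Decatur et al. (1999) used a pseudorandom generator with an encoded seed to separate statistical from computational sample complexity (see also Shalev-Shwartz et al. (2012)). Zhang et al. (2014) gave a computational gap for sparse regression with sparse outputs.

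The results below concern a different situation. The class has an efficient and statistically optimal learner, the gap appears when two of its rules are added, and the size of the gap is determined up to constants.

### 2.2 PROBLEM FORMULATION

Samples $(x,y)\in\mathcal X\times\{-1,1\}$ follow a distribution $\mathrm p^*$ with marginal $\mathrm p^*_x$. A rule $\mathrm h$ assigns probabilities $\mathrm h(y|x)$ and predicts the label $\mathrm h(x)=\mathrm{sign}(2\mathrm h(1|x)-1)$. Its risk under a distribution $\mathrm p$ is $R_{\mathrm p}(\mathrm h)=\mathbb E_{\mathrm p}\{-\log \mathrm h(y|x)\}$. We omit $\mathrm p$ when it is clear, and write $R_{\rm Bayes}$ for the smallest risk. A function $g:\mathcal X\to\mathbb R$ is called a *logit* and is identified with the rule $\sigma(yg(x))$.

Let $\mathcal H$ be a class of logits with values in $[-1,1]$, called base rules. A *base learner with learning curve* $\varepsilon$ maps $m$ i.i.d. samples to a rule $\mathrm h$ such that

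$$\mathbb E\,R_{\mathrm p}(\mathrm h)\le\inf_{f\in\mathcal H,\ |t|\le1}R_{\mathrm p}(tf)+\varepsilon(m)\tag{1}$$

for every $m\ge1$ and every $\mathrm p$ with marginal $\mathrm p^*_x$. The output need not belong to $\mathcal H$ or to any family of bounded capacity.

We denote by $R_{B,k}$ the infimum of $R(\sum_{j=1}^k\mu_jf_j)$ over $f_j\in\mathcal H$ and $\|\boldsymbol\mu\|_1\le B$, and set $R_B=\inf_kR_{B,k}$. For $d,B\ge1$ and $0<\alpha\le1$, the relevant rate is

$$\Psi_\alpha=\Big(B^{2+2\alpha}(d/n)^\alpha\Big)^{1/(2+\alpha)},\qquad\text{so that}\qquad\Psi_1=(B^4d/n)^{1/3}.\tag{2}$$

## 3 BOOSTING WITH GENERAL BASE LEARNERS

Algorithm 1 uses a fresh batch in each round. It shrinks the current ensemble, relabels the batch according to the usual logistic weights, and adds the rule returned by the base learner.

**Algorithm 1** Boosting with disjoint batches

**Input:** $n$ training samples and a number of rounds $K\le n$

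1. Form $K$ disjoint batches of size $\lfloor n/K\rfloor$ and set $g_0=0$.
2. For $j=1,\dots,K$:
   - Set $\eta_j=2/(j+1)$ and $g=(1-\eta_j)g_{j-1}$.
   - In batch $j$, keep each label $y$ with probability $(1+\sigma(-yg(x)))/2$, and flip it otherwise.
   - Run the base learner on the relabeled batch to obtain $\mathrm h_j$.
   - Set $g_j=g+2v_j$, where $v_j=2\mathrm h_j(1|\cdot)-1$.

**Output:** $g_K$

**Theorem 1.** If the base learner satisfies (1), then for every $B>0$

$$\mathbb E\,R(g_K)\le R_B+\frac{2B^2}{K}+2K\,\varepsilon(\lfloor n/K\rfloor).\tag{3}$$

In particular, suppose that $\varepsilon(m)=C_0(d/m)^\alpha$ with $d,B\ge1$, $0<\alpha\le1$, and $\Psi_\alpha\le1$. Then $K=\lceil B^2/\Psi_\alpha\rceil$ gives

$$\mathbb E\,R(g_K)\le R_B+(2+16C_0)\Psi_\alpha .$$

*Proof.* See Appendix B. □

If the Bayes logit is a combination with L1 norm at most $B$, the bound holds with $R_{\rm Bayes}$ in place of $R_B$. By Pinsker's inequality, the excess classification error is then $O(\sqrt{\Psi_\alpha})$.

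Algorithm 1 appears wasteful. It uses each sample once, never validates a rule, and never refits a coefficient. The next section shows that such refinements can improve its worst-case rate only by a constant factor.

## 4 THEORETICAL LIMITS

The first lower bound applies to every efficient algorithm, including those that know the class, the marginal, and the code of the base learner.

**Theorem 2.** Assume that there exist one-way functions secure against polynomial-size circuits. Let $n=n(d)$ and $B=B(d)\ge1$ be polynomially bounded integer sequences, computable in time polynomial in $d$, with $n\ge B^4d$. There are sets $\mathcal X_d$ of polynomial size, with uniform marginal, and classes $\mathcal H_d$ such that the following statements hold for all sufficiently large $d$. The constants $C_0,C,c>0$ are absolute.

1. $\mathcal H_d$ has a polynomial-time base learner with learning curve $C_0d/m$. Every base learner for $\mathcal H_d$ has $\varepsilon(m)\ge d/(48m)$ for all $m\ge d$.
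2. An algorithm without time constraints achieves $\mathbb E\,R(\mathrm h)\le R_{B,2}+Cd/n$ from $n$ samples, for every distribution of labels.
3. For every polynomial-time algorithm, once $d$ is large enough for that algorithm, there is a distribution whose Bayes logit is $\mu_1f_1+\mu_2f_2$, with $f_1,f_2\in\mathcal H_d$ and $\|\boldsymbol\mu\|_1\le B$, on which its output from $n$ samples satisfies

$$\mathbb E\,R(\mathrm h)\ge R_{\rm Bayes}+c\,(B^4d/n)^{1/3}.\tag{4}$$

On the same distribution, its expected excess classification error is at least $c\,(B^4d/n)^{1/6}$.

*Proof.* See Appendix C. □

Theorems 1 and 2 show that, in the worst case, boosting is an optimal polynomial-time way to pass from single rules to combinations. They also show that the classical rate $B\sqrt{d/n}$ cannot be guaranteed efficiently from (1) alone, however the generalization gaps are estimated.

The construction explains the exponent. The class contains the rules $(a\pm\delta e)/2$ on $N$ points, where $e$ is pseudorandom and $a$ encodes its seed. If the labels follow $a$, the learner decodes the seed. Otherwise, a base rule can use $e$ only by paying for its mismatch along $a$, so it gains at most a fraction of order $\delta^2$ of the remaining signal. A gradient step of size about $\delta^2$ that *memorizes the residuals* gains as much, at a cost of order $\delta^4N/m$. For $N\approx d/\delta^4$, the learner is therefore optimal without knowing $e$.

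In the difference of the two rules, $a$ cancels. What remains is a pseudorandom signal of amplitude about $B\delta$, which an efficient algorithm cannot learn from much fewer than $N/(B\delta)^2$ samples. Setting $n\approx d/(B^2\delta^6)$ leaves an excess risk of order $B^2\delta^2\approx\Psi_1$.

The second lower bound needs no cryptographic assumption. A *black-box method* receives $n$ training samples, knows the marginal and all numerical parameters, and has unlimited computation. Its only access to $\mathcal H$ is through calls to the base learner. It may choose each input adaptively as any finite sequence of labeled examples, and it observes the returned rule on all of $\mathcal X$.

**Theorem 3.** There are absolute constants $C_0,c>0$ such that the following statements hold whenever $d,B\ge1$, $0<\alpha\le1$, and $\Psi_\alpha\le1$.

1. For every black-box method making at most $Q$ calls, there are a distribution, a class of two base rules, and a base learner with learning curve $C_0(d/m)^\alpha$ such that

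$$\mathbb E\,R(\mathrm h)\ge R_{B,2}+c\,\Psi_\alpha-8Qe^{-d/2}.\tag{5}$$

2. If $\alpha=1$, they can be chosen so that also $R_{B,2}=R_{\rm Bayes}$.

*Proof.* See Appendix D. □

The last term in (5) is negligible for any number of calls polynomial in $n$, once $d$ exceeds a suitable multiple of $\log n$. In that regime, a base learner with exponent $\alpha$ yields the worst-case exponent $\alpha/(2+\alpha)$ and no better. The bound covers reuse of samples, held-out estimates, totally corrective updates, bagging, and pseudo-labeling of unlabeled instances.

## 5 LEARNING WITH EXPONENTIALLY MANY CALLS

The next result shows that the restriction on the number of calls is necessary. With enough calls, concise combinations inherit the fast rate of any base learner.

**Theorem 4.** Let $B\ge1$, $n\ge2$, $k\le n$, and $d\ge\log(Bn)$ be positive integers. If the base learner has learning curve $d/m$, there is a black-box method that makes $(Bn)^{O(d)}$ calls and achieves

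$$\mathbb E\,R(\mathrm h)\le R_{B,k}+O\Big(\frac{kd\log(Bn)}{n}\Big).\tag{6}$$

*Proof.* See Appendix E. □

The method builds approximations to the base rules from unlabeled instances, and uses the training samples only to combine them. Obtaining covers by running a learner on guessed labels is an idea used by Hopkins et al. (2022). Here the guesses are drawn from coarser approximations, so each halving of the squared error multiplies the number of calls by only $e^{O(d)}$.

For $\alpha=1$ and two rules, Theorems 3 and 4 place the transition from the cube-root rate to the fast rate between $e^{\Omega(d)}$ and $e^{O(d\log(Bn))}$ calls.

## 6 CONCLUSION

The paper determines the worst-case rate of distribution-specific boosting with unrestricted base learners. A learning curve of order $d/m$ leads to the rate $(B^4d/n)^{1/3}$, and disjoint batches suffice to attain it. Assuming one-way functions, no polynomial-time method does better, even for a Bayes rule with two terms. The reason is that a learner can be statistically optimal by memorizing a small part of its residuals, while revealing none of the structure needed to learn combinations.

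**Limitations and future work:** The base learners in the lower bounds satisfy (1) for a fixed marginal. Whether learners valid for all marginals permit a better exponent remains open. For $\alpha<1$, the lower bound is only for black-box methods, and the best combination in its construction is not the Bayes rule. All the constructions use real-valued rules and are worst-case, so particular network architectures may have additional properties that allow faster rates.

## APPENDICES

## A AUXILIARY LEMMAS

Write $r(x)=\mathbb E\{y|x\}$ and $\psi(t)=\log(2\cosh(t/2))$. Then

$$R(g)=\mathbb E\,\psi(g)-\langle r,g\rangle/2 .$$

We have $\psi''=\sigma'\le1/4$ everywhere and $\psi''\ge1/6$ on $[-1,1]$. In terms of the residual $z_g=\mathrm p(1|\cdot)-\sigma(g)$, convexity and smoothness give

$$R(g)-\langle z_g,v\rangle\le R(g+v)\le R(g)-\langle z_g,v\rangle+\|v\|^2/8.\tag{7}$$

In particular, $|R(g+v)-R(g)|\le\|v\|$.

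**Lemma 5.** Each of the following operations uses $m$ i.i.d. samples.

1. *Mixing.* Given fixed rules $\mathrm h_1,\dots,\mathrm h_J$, one can form a rule with expected risk at most $\min_jR(\mathrm h_j)+(\log J)/m$.
2. *Scaling.* Given the marginal and a logit with $1/4\le|f|\le1$, one can choose $\hat t$ with $\mathbb E\,R(\hat tf)\le\min_{|t|\le1}R(tf)+12/m$.
3. *Memorizing.* Let the marginal be uniform on $N$ points, fix a logit $g$, and set
$$\hat z(x)=\frac Nm\sum_{i=1}^m\mathbb I\{x_i=x\}\big(\mathbb I\{y_i=1\}-\sigma(g(x))\big).$$
For $0\le\Lambda\le4$,
$$\mathbb E\,R(g+\Lambda\hat z)\le R(g)-\frac\Lambda2\|z_g\|^2+\frac{\Lambda^2N}{8m}.\tag{8}$$

*Proof.* The first operation is the progressive mixture (Barron, 1987; Yang, 2000). Start from the uniform prior, and consider the posterior predictive rules after $0,1,\dots,m$ samples. By the chain rule, their expected risks sum to

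$$\mathbb E\Big\{-\log\frac1J\sum_{j}\prod_{i=1}^{m+1}\mathrm h_j(y_i|x_i)\Big\}\le(m+1)\min_jR(\mathrm h_j)+\log J.$$

Their average satisfies the claim by convexity.

For the second operation, let $\hat c$ be the sample mean of $yf(x)$, and let $\hat t$ minimize $\mathbb E\,\psi(tf)-t\hat c/2$ on $[-1,1]$. This function has second derivative at least $1/96$. Hence, with $\xi=|\hat c-\langle r,f\rangle|$,

$$R(tf)-R(\hat tf)\ge(t-\hat t)^2/192-\xi|t-\hat t|/2\ge-12\xi^2,$$

and $\mathbb E\,\xi^2\le1/m$.

For the third operation, $\mathbb E\,\hat z=z_g$ and $\mathbb E\|\hat z\|^2\le\|z_g\|^2+N/m$. The claim follows from (7) because $\Lambda-\Lambda^2/8\ge\Lambda/2$. □

**Lemma 6.** Partition $\mathcal X$ into $N$ cells of equal probability. Let $r=\beta u$, where $0<\beta\le1/2$ and $u$ assigns a sign to each cell.

1. The Bayes logit is $bu$, with $b=\log\frac{1+\beta}{1-\beta}\le3\beta$. A rule that disagrees with $u$ with probability $q$ has excess risk at least $\beta^2q/2$ and excess classification error $\beta q$.
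2. If the signs are uniformly random and $n\beta^2\le N/6$, any algorithm using $n$ samples has $\mathbb P\{\mathrm h(x)\ne u(x)\}\ge1/4$.

*Proof.* The bound on $b$ follows from $b\le2\beta/(1-\beta^2)$. Let $v=2\mathrm h(1|\cdot)-1$. By Pinsker's inequality, the excess risk is at least $\|v-r\|^2/2$. Wherever $\mathrm h(x)\ne u(x)$, we have $|v-r|\ge\beta$ and the conditional error increases by $\beta$.

For the second part, condition on the test cell and on the signs of all other cells. The two possible laws of the sample have Kullback–Leibler divergence $n\beta b/N\le1/2$. Their total variation distance is thus at most $1/2$, so any test errs with probability at least $1/4$. □

## B PROOF OF THEOREM 1

Fix a combination $g^*$ with L1 norm at most $B$. Consider round $j$ and condition on the earlier rounds. Write $\eta=\eta_j$, $g=(1-\eta)g_{j-1}$, $z=z_g$, $v=v_j$, $\varepsilon=\varepsilon(\lfloor n/K\rfloor)$, and $s=\sup_{f\in\mathcal H}|\langle z,f\rangle|\le1$.

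The relabeled batch is i.i.d. from a distribution $\tilde{\mathrm p}$ with marginal $\mathrm p^*_x$. Its labels $\tilde y$ have conditional mean

$$\mathbb E\{y\,\sigma(-yg(x))\,|\,x\}=z(x).$$

By (7), $R_{\tilde{\mathrm p}}(tf)\le\log2-t\langle z,f\rangle/2+t^2/8$. Taking $t=\langle z,f\rangle$ in (1) gives

$$\mathbb E\log(1+\tilde yv(x))=\log2-\mathbb E\,R_{\tilde{\mathrm p}}(\mathrm h_j)\ge3s^2/8-\varepsilon.$$

Since $\log(1+w)\le w-w^2/4$ on $[-1,1]$, the left side is at most $\mathbb E\{\langle z,v\rangle-\|v\|^2/4\}$. The upper bound in (7) then yields

$$\mathbb E\,R(g+2v)\le R(g)-3s^2/4+2\varepsilon.$$

The lower bound in (7) and convexity give

$$R(g)\le R(g+\eta g^*)+\eta Bs\le(1-\eta)R(g_{j-1})+\eta R(g^*)+\eta Bs.$$

Moreover, $\eta Bs-3s^2/4\le\eta^2B^2/3$. Therefore $\Delta_j=\mathbb E\,R(g_j)-R(g^*)$ satisfies

$$\Delta_j\le(1-\eta_j)\Delta_{j-1}+\eta_j^2B^2/3+2\varepsilon.$$

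Multiplying by $j(j+1)$ and summing over $j$, we obtain

$$\Delta_K\le\frac{4B^2}{3(K+1)}+\frac23(K+2)\varepsilon,$$

which implies (3).

For the last claim, $\Psi_\alpha\le1$ implies $B^2\le(n/d)^\alpha$. Hence

$$1\le B^2/\Psi_\alpha=\big(B^2(n/d)^\alpha\big)^{1/(2+\alpha)}\le n,$$

so $K\le n$ and $K\le2B^2/\Psi_\alpha$. Using $\lfloor n/K\rfloor\ge n/(2K)$, the last term in (3) is at most $4C_0K^{1+\alpha}(d/n)^\alpha\le16C_0\Psi_\alpha$. The other term is at most $2\Psi_\alpha$. □

## C PROOF OF THEOREM 2

We use two standard results.

- There is a constant $\rho\in(0,1)$ such that, for all large $d$, seeds $s$ of length $\Theta(d)$ can be encoded as words $a_s\in\{-1,1\}^d$ and recovered from any $\rho d$ errors, both in polynomial time (Spielman, 1996). We decrease $\rho$ so that $\sqrt\rho$ is rational.
- Under the assumption of the theorem, such seeds can be expanded in polynomial time to strings $e_s$ of any polynomial length that no polynomial-size circuit distinguishes from uniform with non-negligible advantage (Håstad et al., 1999).

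**The class.** Set

$$L=\lceil(B^2n/d)^{1/6}\rceil,\qquad\delta=\frac{\sqrt\rho}{6L},\qquad N=dL^4,\qquad\mathcal X_d=\{1,\dots,d\}\times\{1,\dots,L^4\}.$$

Note that $L\ge B$. A *row function* is a function of the first coordinate only. We regard $a_s$ as a row function and $e_s$ as a function $\mathcal X_d\to\{-1,1\}$. The class $\mathcal H_d$ consists of all sign-valued row functions together with the rules

$$f_s^\pm=(a_s\pm\delta e_s)/2.$$

Thus $|\mathcal H_d|\le3\cdot2^d$ and $1/4\le|f_s^\pm|\le1$.

**The base learner.** If $m<3$, the learner returns the zero logit. Otherwise it forms three batches of size $m_0=\lfloor m/3\rfloor$ and proceeds as follows.

1. On the first batch, let $\hat r(i)$ be $d/m_0$ times the sum of the labels in row $i$. Let $\theta$ minimize $\mathbb E\,\psi(\theta)-\langle\hat r,\theta\rangle/2$ over row functions with values in $[-1,1]$. Run the decoder on $\mathrm{sign}(\theta)$ and $-\mathrm{sign}(\theta)$, and keep the resulting seeds (at most two).
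2. On the second batch, memorize the residuals of $\theta$ with $\Lambda=2/(3L^2)$, and scale $f_s^+$ and $f_s^-$ for each kept seed. This gives at most five candidates.
3. On the third batch, mix the candidates.

These steps take time polynomial in $d$ and $m$. Carrying out the real arithmetic to polynomially many bits affects only the constant $C_0$.

**Its learning curve.** Fix any distribution of labels and any comparator $tf$. Let $\bar r$ be the average of $r$ within each row and $\xi=\|\hat r-\bar r\|$, so that $\mathbb E\,\xi^2\le d/m_0$. Condition on the first batch and write $z=z_\theta$. By strong convexity, every row function $\phi$ with values in $[-1,1]$ satisfies

$$R(\phi)-R(\theta)\ge D^2/12-\xi D/2,\qquad D=\|\phi-\theta\|.\tag{9}$$

By (8), the memorizing candidate has expected risk at most

$$R(\theta)-\frac{\|z\|^2}{3L^2}+\frac{d}{18m_0}.\tag{10}$$

There are three cases.

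*The rule $f$ is a row function.* Then (9) gives $R(tf)\ge R(\theta)-3\xi^2/4$.

*The rule is $f_s^\pm$ and $s$ was kept.* Then a scaled candidate has expected risk at most $R(tf)+12/m_0$.

*The rule is $f_s^\pm$ and $s$ was not kept.* Put $\tau=t/2$, $\phi=\tau a_s$, and $D=\|\phi-\theta\|$. Both $\mathrm{sign}(\theta)$ and $-\mathrm{sign}(\theta)$ differ from $a_s$ in more than $\rho d$ rows. Consequently $|\phi-\theta|\ge|\tau|$ on at least $\rho d$ rows, and

$$\|tf-\phi\|=|\tau|\delta\le\frac{D\delta}{\sqrt\rho}=\frac D{6L}.$$

Also $\|z_\phi\|\le\|z\|+D/4$. The lower bound in (7) at $\phi$, combined with (9), gives

$$\begin{aligned}R(tf)-R(\theta)&\ge\frac{D^2}{12}-\frac{\xi D}2-\frac D{6L}\Big(\|z\|+\frac D4\Big)\\&\ge\frac{D^2}{24}-D\Big(\frac\xi2+\frac{\|z\|}{6L}\Big)\\&\ge-6\Big(\frac\xi2+\frac{\|z\|}{6L}\Big)^2\ \ge\ -3\xi^2-\frac{\|z\|^2}{3L^2}.\end{aligned}$$

The term in $\|z\|^2$ is exactly the gain from memorization in (10).

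In every case, some candidate has conditional expected risk at most $R(tf)+3\xi^2+(d/18+12)/m_0$. Averaging over the first batch and adding the cost $(\log5)/m_0$ of mixing proves (1) with $\varepsilon(m)=C_0d/m$.

**Optimality of the learning curve.** For $m\ge d$, apply Lemma 6 with the $d$ rows as cells and $\beta^2=d/(6m)$. Here $b<1$, so the Bayes logit is an admissible comparator in (1). Every learner therefore has $\varepsilon(m)\ge\beta^2/8=d/(48m)$. This proves part 1.

**The statistical rate.** Mix all two-term combinations whose coefficients are multiples of $1/n$ in $[-B,B]$. Rounding the coefficients costs at most $2/n$. Mixing costs at most $2\log\big(|\mathcal H_d|(2Bn+1)\big)/n$, which is $O(d/n)$ for large $d$. This proves part 2.

**The computational lower bound.** Let $\beta=B\delta/6\le1/36$, and consider the distributions with $r=\beta e_s$. Their Bayes logit is

$$be_s=(b/\delta)(f_s^+-f_s^-),$$

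whose coefficients have L1 norm $2b/\delta\le6\beta/\delta=B$. Moreover,

$$\frac{n\beta^2}N\le\frac{nB^2}{1296\,dL^6}\le\frac16,\qquad\beta\ge\frac{\sqrt\rho}{72}\Big(\frac{B^4d}n\Big)^{1/6}.\tag{11}$$

Given a polynomial-time algorithm, define a test for strings $e\in\{-1,1\}^N$. The test generates $n$ samples with $r=\beta e$, runs the algorithm, draws a uniform $x$, and accepts if $\mathrm h(x)\ne e(x)$. Up to negligible sampling error, it runs in polynomial time.

By Lemma 6, the test accepts a uniform string with probability at least $1/4$. For all large $d$, it must then accept $e_s$, with $s$ uniform, with probability at least $1/5$. Hence some seed gives expected disagreement at least $1/5$. For that seed, Lemma 6 gives excess risk at least $\beta^2/10$ and excess classification error at least $\beta/5$. Together with (11), this proves part 3. □

## D PROOF OF THEOREM 3

We construct a family of base learners, show that they hide their base rules, and then choose the hard distributions.

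**The base learners.** Let $0<\gamma\le1/32$ and $N=\lceil d\gamma^{-2-2/\alpha}\rceil$, and let the marginal be uniform on $N$ points. Fix a sign function $u$ and two base rules $f^\pm$ with $1/4\le|f^\pm|\le1$. The learner depends on $u$ and $f^\pm$.

If $m<3$, it returns the zero logit. Otherwise it forms three batches of size $m_0=\lfloor m/3\rfloor$. From the first batch it computes

$$\hat w(x)=\frac1{m_0}\sum_i\mathbb I\{x_i=x\}y_i,\qquad T^\pm=\sum_x\hat w(x)\big(f^\pm(x)\mp\gamma u(x)\big).$$

The learner *opens* if $|T^+|$ or $|T^-|$ exceeds $\sqrt d\,|\hat w|_2$. Its candidates always include the zero logit and the logit that memorizes the residuals of zero on the second batch, with $\Lambda=768\gamma^2$. If it opens, it also scales $f^+$ and $f^-$ on the second batch. It mixes the candidates on the third batch.

**Their learning curve.** Fix any distribution of labels and a comparator $tf^\pm$, and condition on the first batch. If the learner opens, a scaled candidate is within $12/m_0$ of the comparator in expectation.

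Suppose that it does not open. We have $\mathbb E\,\hat w=r/N$ and $\mathbb E\,T^\pm=\langle r,f^\pm\rangle\mp\gamma\langle r,u\rangle$. Define

$$\xi=|T^\pm-\mathbb E\,T^\pm|+\sqrt d\,|\hat w-r/N|_2 .$$

Unconditionally, $\mathbb E\,\xi^2\le(8+2d)/m_0$. Since $|r/N|_2=\|r\|/\sqrt N$ and $d/N\le\gamma^2$, the failure to open implies

$$|\langle r,f^\pm\rangle|\le2\gamma\|r\|+\xi.$$

By strong convexity,

$$R(tf^\pm)\ge\log2-\frac t2\langle r,f^\pm\rangle+\frac{t^2}{192}\ge\log2-12\langle r,f^\pm\rangle^2\ge\log2-96\gamma^2\|r\|^2-24\xi^2.$$

The zero logit has risk $\log2$. Its residual is $r/2$, so by (8) the memorizing candidate has expected risk at most $\log2-96\gamma^2\|r\|^2+O(\gamma^4N/m_0)$. The better of these two candidates thus exceeds the comparator by at most $24\xi^2$ plus a constant times

$$\min\Big\{\gamma^2,\frac{\gamma^4N}{m_0}\Big\}\le\gamma^2\Big(\frac{\gamma^2N}{m_0}\Big)^\alpha\le\Big(\frac{2d}{m_0}\Big)^\alpha.$$

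After averaging and mixing, the excess risk is $O((d/m)^\alpha+d/m)$. It is also at most $\log8$, because zero is one of at most four candidates. Hence (1) holds with $\varepsilon(m)=C_0(d/m)^\alpha$, for every choice of $u$ and $f^\pm$.

**Hiding the base rules.** Draw $u$ uniformly and let $\mathrm p^*$ depend only on $u$. Given $u$, draw the pairs $(f^+(x),f^-(x))$ independently over $x$, with means $(\gamma u(x),-\gamma u(x))$.

Consider the *blind run* of the black-box method, in which the learner is modified never to open. The modified learner uses neither $u$ nor $f^\pm$, so this run depends only on the training sample and internal randomness. Given $u$, its calls are therefore independent of $f^\pm$.

By Hoeffding's inequality, each call satisfies the opening condition with probability at most $4e^{-d/2}$. With shared randomness, the actual and blind runs coincide until that condition first holds. Their outputs therefore differ with probability at most

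$$4Qe^{-d/2}.\tag{12}$$

**Part 1.** Set

$$\gamma=\frac{\Psi_\alpha}{32B}=\frac1{32}\Big(\frac{Bd}n\Big)^{\alpha/(2+\alpha)},\qquad\beta^2=\frac{B\gamma}2=\frac{\Psi_\alpha}{64},$$

and let $y=u(x)$. Given $u$, draw independent signs $a(x)$ and $e(x)$ with means $0$ and $\beta u(x)$. Put

$$f^\pm=a/2\pm(\gamma/\beta)e.$$

These rules have the required means, and they have the required range because $\gamma/\beta\le1/4$. The combination $(B/2)(f^+-f^-)$ equals $2\beta e$. Averaging (7) over the construction gives

$$\mathbb E\,R_{B,2}\le\log2-\beta^2+\beta^2/2=\log2-\Psi_\alpha/128.$$

For the output of the method, write $v=2\mathrm h(1|\cdot)-1$. Since $\log(1+w)\le w$, we have $R(\mathrm h)\ge\log2-\langle u,v\rangle$. In the blind run, $u$ remains uniformly random outside the training instances. Thus

$$\mathbb E\langle u,v\rangle\le\frac nN\le\frac nd\,\gamma^{1+(2+\alpha)/\alpha}\le\frac{B\gamma}{32^3}=\frac{\Psi_\alpha}{32^4}.$$

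By (12), this expectation increases by at most $8Qe^{-d/2}$ in the actual run. So (5) holds on average over the construction, and hence for some realization.

**Part 2.** For $\alpha=1$, set

$$\gamma=\frac1{32}\Big(\frac d{B^2n}\Big)^{1/6},\qquad\beta=\frac{B\gamma}3=\frac{\sqrt{\Psi_1}}{96}.$$

Let $r=\beta u$ and $f^\pm=a/2\pm\gamma u$, where the $a(x)$ are independent uniform signs. The Bayes logit is $bu=\frac b{2\gamma}(f^+-f^-)$, with L1 norm $b/\gamma\le B$. Hence $R_{B,2}=R_{\rm Bayes}$.

Since $N\ge d/\gamma^4$, we have $n\beta^2/N\le nB^2\gamma^6/(9d)\le1/6$. Lemma 6 applies to the blind run. By (12), the actual output disagrees with $u$ with probability at least $1/4-4Qe^{-d/2}$. Its expected excess risk is then at least $\beta^2/8-8Qe^{-d/2}$, which gives (5) for some realization. □

## E PROOF OF THEOREM 4

Set $J=\lceil2\log_2(Bn)\rceil$ and $W=\lceil16d\,e^{18d}\rceil$. Build a random tree of logits with depth $J$ and root $0$, in which each internal node has $W$ independently generated children.

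To generate a child at depth $j$ of a node $g$, draw $2^jd$ fresh instances and label them according to the rule $g$. Run the base learner on these examples, and clip the logit of its output to $[-1,1]$. The whole tree requires at most $2W^J=(Bn)^{O(d)}$ calls and does not use the training sample.

Fix $f\in\mathcal H$. Call a node $g$ at depth $j$ *good* if $\|g-f\|^2\le36\cdot2^{-j}$. The root is good. We show that a good node $g$ at depth $j-1$ has a good child with probability at least $1-e^{-4d}$.

Suppose first that the labels were drawn according to $f$ instead of $g$. By (1) and Markov's inequality, the output would have excess risk at most $2\cdot2^{-j}$ with probability at least $1/2$. Pinsker's inequality would then give $\|\mathrm h(1|\cdot)-\sigma(f)\|^2\le2^{-j}$. Since $\sigma'\ge1/6$ on $[-1,1]$, the clipped logit would be good.

By (7), the Kullback–Leibler divergence of the sample labeled by $f$ from the sample labeled by $g$ is at most $2^jd\,\|g-f\|^2/8\le9d$. Let $q$ be the actual probability that a child is good. The data-processing inequality gives

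$$9d\ge\tfrac12\log(1/q)-\log2,$$

so $q\ge e^{-18d}/4$. All $W$ children fail with probability at most $e^{-qW}\le e^{-4d}$, as claimed.

Now fix a comparator $\sum_{i=1}^k\mu_if_i$ with $\|\boldsymbol\mu\|_1\le B$. Except with probability $kJe^{-4d}=O(1/n)$, each $f_i$ is within $6/(Bn)$ of some leaf. Replacing the rules by these leaves, and rounding the coefficients to multiples of $1/n$, increases the risk by at most $(6+k)/n$.

Finally, use the training sample to mix all combinations of $k$ leaves whose coefficients are multiples of $1/n$ in $[-B,B]$. This list contains the zero logit, so the exceptional event contributes $O(1/n)$. The logarithm of its size is at most

$$k\big(J\log W+\log(2Bn+1)\big)=O(kd\log(Bn)).$$

Lemma 5 gives (6). □
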